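\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amssymb,mathtools,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ex}{\operatorname{e}}
\newcommand{\eps}{\varepsilon}

\title[Euler Characteristic Profiles of digital images]{Euler Characteristic Profiles of digital images: bias, divergence and a convergent algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Euler Characteristic Profile of a multichannel image is computed on a grid of voxels. We ask whether it approaches the profile of the underlying smooth scene as the grid is refined. With one channel it does. With two or more we show that it does not, for every generic scene and every local rule that uses only comparisons of values within each channel. For the usual cubical complexes on $N^d$ voxels the $L_1$ error is at least of order $N^{d/2-1}$, and so is the change caused by moving the grid by a fraction of a voxel. For two dimensional images we compute the limit of the error exactly. For three dimensional images we prove that $\sqrt N$ is the true rate of divergence. Finally, we show that giving each cell a convex hull in place of a cone yields a linear time streaming algorithm with error $O(N^{-2})$, in any dimension and for any number of channels.
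\end{abstract}

\maketitle

\section{Introduction}

A topological summary of an image is meant to describe the object in front of the camera. It should therefore settle down when the resolution increases, and depend little on where the pixels happen to fall. Persistence diagrams of grayscale images have both properties in the bottleneck distance \cite{heiss}. For images with several channels, D{\l}otko and Gurnari \cite{DG} proposed the Euler Characteristic Profile (ECP), which extends the Euler Characteristic Surfaces of \cite{beltramo}. They compute it from a multifiltered cubical complex, compare profiles in the $L_1$ distance, and apply them to RGB textures and stained tissue. Their stability bound for profiles is proportional to the number of cells, so it leaves open what happens when the same scene is recorded on finer and finer grids.

In this paper we answer this question. For a generic smooth scene with at least two channels, sampled on $N^d$ voxels with $d\ge2$, we obtain:
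\begin{itemize}
\item A proof that no local rule based on comparisons converges to the profile of the scene. For the usual cubical constructions the error is at least $cN^{d/2-1}$ (Proposition \ref{prop:lower});
\item An algorithm, using the same samples, whose error is $O(N^{-2})$ (Proposition \ref{prop:hull});
\item An explicit formula, when $d=2$, for the limiting error of the construction used in \cite{DG} (Proposition \ref{prop:2d});
\item A matching upper bound of order $\sqrt N$ for that construction when $d=3$, on average over arbitrarily small perturbations of any scene (Proposition \ref{prop:3d}).
\end{itemize}

The closest earlier results concern binary images. The Euler characteristic of a smooth planar set is recovered from a fine digitization, see for instance \cite{LR}. Corners are an obstacle: Kampf \cite{kampf} and Svane \cite{svane} proved that every local algorithm is asymptotically biased on some polytope. Sublevel sets of several channels have corners, and this is also the origin of our results. However, those are worst case statements for rules that see a single binary image. A rule for profiles sees each channel separately, with its gray levels, and the sublevel sets of each channel are smooth. We show that nevertheless one generic scene defeats all rules, and we determine the size of the error.

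Cavazza et al.\ \cite{cavazza} observed that the discrete filtration of a vector valued function can differ from that of its linear interpolation, an effect known as topological aliasing. They proved that the discrete filtration is a good approximation in the matching distance. For profiles we find that only the interpolation gives the right limit. Hacquard and Lebovici \cite{HL} bound the $L_1$ distance between profiles by a distance between signed barcodes. Marszewska, Signerska and D{\l}otko \cite{MSD} introduce the continuous profile of a vector field and study its approximation; Proposition \ref{prop:lower} limits what grid approximations of it can achieve. We are not aware of an earlier divergence result or bias formula for profiles. Among our tools, the combination of Poisson summation and stationary phase comes from lattice point counting \cite{kendall}, the random perturbations from the theory of prevalence \cite{HSY}, and the piecewise linear Morse theory from Banchoff \cite{banchoff}.

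\section{Profiles of scenes (and of their images)}

In this section we define the objects to be compared. To avoid boundary terms we work with periodic images, on the torus $\T^d=\R^d/\Z^d$ with $d\geq 2$. Vectors are compared coordinatewise. Constants $c,C>0$ may change from line to line; they never depend on the resolution or on the threshold.

\begin{definition}
A \emph{scene} with $n$ \emph{channels} is a smooth map $f=(f_1,\dots,f_n):\T^d\to(0,1)^n$. Its profile is
\[
ECP(f,t)=\chi(Y_t),\qquad Y_t=\{x: f(x)\le t\}.
\]
\end{definition}

Call $t$ \emph{regular} if $(t_i)_{i\in A}$ is a regular value of $(f_i)_{i\in A}$ for every nonempty set $A$ of channels. By Sard's theorem almost every $t$ is regular, and then $Y_t$ is a manifold with corners. As in \cite{DG} we truncate profiles: $\|\cdot\|_1$ is the norm of $L_1([0,1]^n)$.

\begin{definition}
Let $h=1/N$. The \emph{samples} are the points of $\Lambda_N=h\Z^d/\Z^d$, and the \emph{voxels} are the cubes $x+[-h/2,h/2]^d$, $x\in\Lambda_N$. The \emph{T-construction} gives each face $\sigma$ of a voxel the value $F(\sigma)\in\R^n$, where $F_i(\sigma)$ is the minimum of $f_i$ over the centers of the voxels containing $\sigma$. We write $X_t$ for the union of the cells with $F(\sigma)\le t$, and
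\[
E_N(t)=\chi(X_t)=\sum_\sigma(-1)^{\dim\sigma}\,\one[F(\sigma)\le t].
\]
\end{definition}

\begin{remark}\label{rem:mono}
We have $X_t=\bigcap_iX^i_t$, where $X_t^i$ is the union of the voxels with $f_i(x)\le t_i$. Suppose that $f_i$ decreases in an axis direction $\nu=\pm e_j$ throughout the $h$-neighborhood, in the maximum norm, of a segment $[y,y+\tau\nu]$. If $y\in X_t^i$, then the whole segment lies in $X_t^i$.
\end{remark}

\begin{definition}
A \emph{local rule} $w$ is given by a finite window $W\subset\Z^d$ and a real valued function of $n$ orderings of $W\cup\{*\}$, with ties allowed. At a sample $x$ and a threshold $t$, the $i$-th ordering compares the numbers $f_i(x+hp)$, $p\in W$, and $t_i$. We denote the resulting value by $w(x,t)$ and put $E_N^w(t)=\sum_{x\in\Lambda_N}w(x,t)$.
\end{definition}

These are the formulas with a fixed window that commute with increasing recalibrations of the channels, as $ECP(f)$ does. There are three \emph{standard rules}, all with $W=\{0,1\}^d$. The first is the T-construction. The second is the V-construction, in which samples are vertices and a cube receives the coordinatewise maximum over its vertices. The third is the multicritical T-construction, whose complex is the union of the voxels with $f(x)\le t$.

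\begin{definition}
A scene is \emph{generic} if the following conditions hold.
\begin{itemize}
\item[(G1)] If $n\ge2$, then $f_1+f_2$ attains its minimum at a single point $x_0$, this minimum is nondegenerate, and for each $i$ the coordinates of $\nabla f_i(x_0)$ are linearly independent over $\mathbb Q$.
\item[(G2)] For each nonempty set $A$ of channels, $0$ is a regular value of the map $(x,\lambda)\mapsto\sum_{i\in A}\lambda_i\nabla f_i(x)$ on $\T^d\times\{\lambda\in\R^A:\sum\lambda_i=1\}$.
\item[(G3)] If $d=2$, the functions $\partial_jf_i$ and $\det(\nabla f_i,\nabla f_l)$, $i\ne l$, vanish only on null sets.
\end{itemize}
\end{definition}

Let $\gamma(x)=(\cos2\pi x_j,\sin2\pi x_j)_{j\le d}$, an embedding of $\T^d$ in $\R^{2d}$. For a matrix $L\in\R^{n\times2d}$ with rows $L_i$, put $f^L=f+L\gamma$.

\begin{proposition}\label{prop:generic}
For every scene $f$ and almost every small $L$, the scene $f^L$ is generic.
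\end{proposition}

\begin{proof}
For each $x$ the affine map $L\mapsto Df^L(x)$ is onto. This gives (G2) by parametric transversality and (G3) by Fubini's theorem. The function $\ell\mapsto\min_x(f_1+f_2+\ell\cdot\gamma)(x)$ is concave, and each minimizer $x$ provides the supergradient $\gamma(x)$. Hence the minimizer is unique for almost every $\ell=L_1+L_2$. It is almost always nondegenerate, again by transversality. Once $\ell$ is fixed so is $x_0$, and $\nabla f_2^L(x_0)=-\nabla f_1^L(x_0)$. The rows $L_1,L_3,\dots,L_n$ are still free, and almost all choices avoid the countably many rational relations.
\end{proof}

\section{Non-convergence of Euler Characteristic Profiles}

We look at the thresholds near $f(x_0)$, where the sublevel set is born as a thin lens. We show that a rule either misses this birth altogether, or picks up an oscillation from the position of the rim of the lens relative to the grid.

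\begin{proposition}\label{prop:lower}
Let $n\ge2$ and let $f$ satisfy \textup{(G1)}. Every local rule $w$ satisfies
\[
\liminf_{N\to\infty}\|E^w_N-ECP(f)\|_1>0 .
\]
More precisely, one of the following holds.
\begin{itemize}
\item[(a)] There is an open box of thresholds on which, for all large $N$, $E_N^w$ is almost everywhere of the form $\alpha_N(t_1)+\beta_N(t_2)$, while $ECP(f)$ is not.
\item[(b)] For all large $N$,
\[
\|E^w_N-ECP(f)\|_1\ge cN^{d/2-1}.
\]
Moreover, for almost every $z\in[0,1]^d$, the profiles computed on $\Lambda_N$ and on $\Lambda_N+hz$ are at distance at least $c_zN^{d/2-1}$ for all large $N$, with $c_z>0$.
\end{itemize}
The three standard rules satisfy \textup{(b)}.
\end{proposition}

\begin{proof}
We keep $t_i\in(\max f_i,1)$ for $i\ge3$. All profiles then depend only on $(t_1,t_2)$, and in this proof we write $t=(t_1,t_2)$ and $f=(f_1,f_2)$. Translate the values so that $f(x_0)=0$. Put $a=\nabla f_1(x_0)=-\nabla f_2(x_0)$ and $\ex(y)=e^{2\pi iy}$.

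\underline{Step 1: the lens.} By the Morse lemma with a parameter, there are coordinates $(s,u)\in\R\times\R^{d-1}$ centered at $x_0$ in which
\[
f_1=s,\qquad f_2=-s+b(s)+|u|^2,\qquad b(0)=b'(0)=0 .
\]
Let $U=\{|s|<\delta,|u|<\delta\}$, identified with a subset of $\R^d$. By (G1) we can take $\delta$ so small that on the closure of $U$ we have $|b'|<1$ and $\nabla f_i\cdot(p-q)\ne0$, for all $n$ channels and all $p\ne q$ in $W$. Choose $0<\rho<\delta$ with $f_1+f_2\ge4\rho$ outside $U$, and let $\Sigma=(-\rho,\rho)^2$. For $t\in\Sigma$,
\[
Y_t=\{(s,u)\in U: s\le t_1,\ |u|^2\le t_2+s-b(s)\}.
\]
This set is empty or retracts onto an interval, so $ECP(f,t)=\one[t_1+t_2\ge b(t_1)]$ on $\Sigma$. For small $\eps>0$ this function equals $1$ near $(\eps,\eps)$ and $0$ near the other three points of $\{-2\eps,\eps\}^2$. Hence the distribution $\partial_1\partial_2ECP(f)$ is not zero on $\Sigma$.

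\underline{Step 2: the symbol of the rule.} Let $N$ be large. At a sample outside $U$, one of $f_1,f_2$ exceeds $\rho$ on the whole window, so $w(x,\cdot)$ depends on only one variable on $\Sigma$. At the samples in $U$, the values of each channel on the window come in a strict order that does not depend on $x$. A function of the position of $t_i$ among these values is, ties apart, an affine function of the indicators $\one[f_i(x+hp)\le t_i]$. Thus there are constants $c_{pq}$ such that for $x\in U$, almost everywhere and up to functions of one variable,
\[
w(x,t)=\sum_{p,q\in W}c_{pq}\,\one[f_1(x+hp)\le t_1]\,\one[f_2(x+hq)\le t_2].
\]
The right hand side vanishes on $\Sigma$ when $x\notin U$. We sum over all samples and put $c_v=\sum_{q-p=v}c_{pq}$ to get
\begin{equation}\label{eq:atoms}
\partial_1\partial_2E_N^w=\sum_{x\in\Lambda_N}\sum_vc_v\,\delta_{(f_1(x),\,f_2(x+hv))}\quad\text{on }\Sigma .
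\end{equation}
The same formula holds for the grid $\Lambda_N+hz$. If all $c_v$ vanish we are in case (a), and a fixed test function gives a positive lower bound for the error.

For the standard rules $c_0\ne0$. Indeed, on $U$ the two channels order the window in opposite ways. In the T- and V-constructions their extrema over a cube of samples are then attained at opposite corners. These coincide only if the cube is a point, so $c_0=\pm1$. In the multicritical construction, list the $2^j$ voxels around a cell of codimension $j$ by increasing $f_1$. Those with $f\le t$ are consecutive. The indicator that there is at least one equals their number minus the number of consecutive pairs among them, and the pairs give terms with $p\ne q$. Hence $c_0=\sum_j\binom dj(-1)^{d-j}2^j=1$.

It remains to prove (b) when the trigonometric polynomial $\hat c(\xi)=\sum_vc_v\ex(v\cdot\xi)$ is not identically zero.

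\underline{Step 3: the phase.} Let $x(s,u)\in\R^d$ be the inverse chart. For $k\in\Z^d\setminus\{0\}$ put $m=\nabla_u(k\cdot x)(0,0)$. The columns of $\partial_ux(0,0)$ span $a^\perp$, so $|m|$ is comparable to the distance from $k$ to the line $\R a$. This distance is positive by (G1), and can be made arbitrarily small by Dirichlet's approximation theorem. Write $u=r\omega$ with $\omega\in S^{d-2}$. Then
\[
k\cdot x(s,r\omega)=k\cdot x(s,0)+r\,\ell(s,r,\omega),
\]
where $\ell$ is smooth up to $r=0$ and $\ell(0,0,\omega)=m\cdot\omega$. For $|s|,r<\delta'$, with $\delta'$ small, $\ell(s,r,\cdot)$ has exactly two critical points, a maximum $\omega_+$ and a minimum $\omega_-$. Both are nondegenerate and depend smoothly on $(s,r)$. When $d=2$ they are the two points of $S^0$. Denote the critical values by $\ell_\pm(s,r)$.

On $V=\{|s|<\delta',\,0<r<\delta'\}$ we can use $(t,\omega)$ as coordinates, where $t=f(x)$, since $s=t_1$ and $r^2=t_1+t_2-b(t_1)$. Define
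\[
\theta(t)=k\cdot x(s,0)+r\,\ell_+(s,r),\qquad \phi(x)=\theta(f(x))-k\cdot x=r(\ell_+-\ell).
\]
We have $\partial_s\phi=O(r)$ and $\nabla_u\phi=|m|\omega-m+O(|s|+r)$. Choosing first $k$ and then $\delta'$, we obtain on $V$
\begin{equation}\label{eq:phase}
|\nabla_x\phi|\le\tfrac12,\qquad\partial_r\big(r(\ell_+-\ell_-)\big)>0 .
\end{equation}

\underline{Step 4: the amplitude.} Let $x_+(t)=x(s,r\omega_+)$ and $\zeta(t)=\partial_2\theta(t)\,\nabla f_2(x_+(t))$. Along $s=0$, the vector $2r\zeta=\partial_r(r\ell_+)\nabla f_2(x_+)$ is smooth up to $r=0$, where it equals $-|m|a$. Therefore
\[
\zeta=-\frac{|m|}{2r}\,a+\zeta_0+O(r)
\]
for a constant vector $\zeta_0$. By Kronecker's theorem, every half line parallel to $a$ is dense modulo $\Z^d$. So there is $t^*\in\Sigma\cap f(V)$ with $\hat c(\zeta(t^*))\ne0$. Fix a smooth function $\psi\ge0$ with $\psi(t^*)>0$. We take its support in $\Sigma\cap f(V)$, and so small that $\hat c(\zeta(t))/\hat c(\zeta(t^*))$ has positive real part on it.

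\underline{Step 5: the test.} Let $\Psi_N(t)=\psi(t)\ex(N\theta(t))$. On $\Lambda_N+hz$ we have $\ex(Nk\cdot x)=\ex(k\cdot z)$. By \eqref{eq:atoms}, the profile computed on this grid satisfies
\[
\int_\Sigma E^w_N\,\partial_1\partial_2\Psi_N=\ex(k\cdot z)\sum_{x\in\Lambda_N+hz}A(x,h)\ex(N\phi(x)),
\]
where
\[
A(x,h)=\sum_vc_v\,\psi\big(f_1(x),f_2(x+hv)\big)\ex\Big(\frac{\theta(f_1(x),f_2(x+hv))-\theta(f(x))}{h}\Big).
\]
For small $h$, the function $A$ is supported in a fixed compact subset of $V$. It is smooth up to $h=0$, and $A(x_+(t),0)=\psi(t)\hat c(\zeta(t))$.

By Poisson summation, the sum over $x$ equals
\[
N^d\sum_{j\in\Z^d}\ex(j\cdot z)\int A(x,h)\ex\big(N(\phi(x)-j\cdot x)\big)\,dx .
\]
For $j\ne0$ we have $|\nabla\phi-j|\ge|j|/2$ by \eqref{eq:phase}. Repeated integration by parts shows that these terms add up to $O(1)$. In the term $j=0$ we use the coordinates $(t,\omega)$ and apply stationary phase in $\omega$ \cite[Section 7.7]{hormander}. Each of the two critical points contributes $N^{-(d-2)/2}$ times the value of $A(\cdot,0)\ex(N\phi)$ there, times a unimodular constant and a smooth positive function $J_\pm(t)$. The remainder is $O(N^{-d/2})$, uniformly in $t$. For $d=2$ this is just the sum over $S^0$.

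At $\omega_-$ the phase $r(\ell_+-\ell_-)$ has no critical point in $t$ by \eqref{eq:phase}, so integration in $t$ gains a further factor $O(1/N)$. At $\omega_+$ the phase is zero. We conclude that
\[
\int_\Sigma E^w_N\,\partial_1\partial_2\Psi_N=\big(\ex(k\cdot z)\,\Gamma+o(1)\big)N^{d/2+1},\qquad
|\Gamma|=\Big|\int\psi J_+\,\hat c(\zeta)\,dt\Big|>0,
\]
with $\Gamma$ independent of $z$. Since $ECP(f)$ is constant near the support of $\psi$, its integral against $\partial_1\partial_2\Psi_N$ is zero. Finally $\|\partial_1\partial_2\Psi_N\|_\infty\le CN^2$. The choice $z=0$ gives the first bound in (b). Subtracting the formulas for $0$ and $z$ gives the second whenever $k\cdot z\notin\Z$.
\end{proof}

\section{A convergent algorithm}

In the T-construction each cell contributes on a cone $F(\sigma)+\R^n_+$. By Proposition \ref{prop:lower}, a convergent formula with a fixed window must use the sampled values themselves and not only their order. We show that convex hulls are enough.

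Let $\mathcal T_N$, $N\ge3$, be the triangulation of $\T^d$ cut out by the hyperplanes $x_j\in h\Z$ and $x_j-x_l\in h\Z$. Its vertices are the samples, and $\mathcal T_{2N}$ refines it. Define
\[
H_N(t)=\sum_{\sigma\in\mathcal T_N}(-1)^{d-\dim\sigma}\,\one[t\in P_\sigma],\qquad
P_\sigma=\operatorname{conv}\{f(x):x\text{ a vertex of }\sigma\}+\R^n_+ .
\]

\begin{algorithm}[H]
\KwIn{The values of $f$ on $\Lambda_N$}
\KwOut{The contributions to $H_N$}
\For{every sample $x$}{
\For{every chain $0=p_0\le p_1\le\dots\le p_j$ of distinct points of $\{0,1\}^d$}{
report $\big(\operatorname{conv}\{f(x+hp_0),\dots,f(x+hp_j)\}+\R^n_+,\ (-1)^{d-j}\big)$\;}}
\caption{CONVEX HULL CONTRIBUTIONS}
\end{algorithm}

For fixed $d$ and $n$ the running time is linear in the number of voxels. As with the cubical algorithm of \cite{DG}, pairs of consecutive slices of the image can be processed independently. Testing whether $t\in P_\sigma$ is a linear program of constant size.

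\subsection{Rate of convergence}

\begin{proposition}\label{prop:hull}
If $f$ satisfies \textup{(G2)}, then $ECP(f)$ is integrable and
\[
\|H_N-ECP(f)\|_1\le CN^{-2}.
\]
\end{proposition}

\begin{proof}
Let $f^N$ be the linear interpolation of $f$ on $\mathcal T_N$. Its values differ from those of $f$ by $O(h^2)$ and its gradients by $O(h)$. Put $u_N=\max_i(f^N_i-t_i)$ and $u=\max_i(f_i-t_i)$. Links in $\mathcal T_N$ are spheres, so the indicators of the closed simplices satisfy $\sum_\sigma(-1)^{d-\dim\sigma}\one_\sigma=1$. The set $\sigma\cap\{u_N\le0\}$ is convex, and is nonempty exactly when $t\in P_\sigma$. By additivity of the Euler characteristic,
\[
H_N(t)=\chi(\{u_N\le0\}).
\]

Let $t$ be regular. A partition of unity gives $\eta>0$ and a smooth vector field along which $f_i$ has negative derivative wherever $|u|\le\eta$ and $f_i-t_i\ge-3\eta$. For large $N$, both $u$ and $u_N$ decrease along this field on $\{|u|\le\eta\}$. Its flow deformation retracts $\{u\le0\}$ and $\{u_N\le0\}$ onto $\{u\le-\eta\}$. Thus $H_N\to ECP(f)$ almost everywhere. By Fatou's lemma and a geometric series, it suffices to prove $\|H_N-H_{2N}\|_1\le Ch^2$.

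Choose $\delta=Ch^2$ so that $f^N$ and $f^{2N}$ are within $\delta/2$ of $f$ in each channel. Cut the simplices of $\mathcal T_{2N}$ along the zero sets of the functions $f_i^N-t_i$, $f_i^{2N}-t_i$ and of their pairwise differences, and subdivide barycentrically. The resulting triangulation has a bounded number of simplices in each voxel. The functions $u_N,u_{2N}$ are affine on its simplices, and $\{u_N\le0\}$ is a subcomplex.

We apply Proposition \ref{prop:morse} of the Appendix to the function $u_{2N}$ twice: on $\{u_N\le0\}$ between the levels $-\delta$ and $\delta$, and on $\T^d$ between $-\delta$ and $0$. This compares $H_N(t)$ and $H_{2N}(t)$, respectively, with $\chi(\{u_{2N}\le-\delta\})$. So $|H_N(t)-H_{2N}(t)|$ is at most a constant times the number of vertices $v$ with $|u_{2N}(v)|\le\delta$ that are critical in one of the two applications.

For such a vertex let $A=\{i:|f_i(v)-t_i|\le3\delta\}$. This set is nonempty, and near $v$ the other channels affect neither $\{u_N\le0\}$ nor $u_{2N}$. Let $\mu_A(y)$ be the distance from $0$ to the convex hull of the vectors $\nabla f_i(y)$, $i\in A$. If $\mu_A(v)>Ch$ with $C$ large, some unit vector $\nu$ has $\nabla f_i(v)\cdot\nu<-Ch$ for all $i\in A$. Both interpolations of these channels then strictly decrease along $\nu$ near $v$, and $v$ is not critical. Hence the sample $x$ nearest to $v$ satisfies $\mu_A(x)\le Ch$. Fix convex weights $\lambda=\lambda(x,A)$ realizing $\mu_A(x)$. Taylor's formula gives
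\begin{equation}\label{eq:thin}
|t_i-f_i(x)|\le Ch\quad(i\in A),\qquad\Big|\sum_{i\in A}\lambda_i(t_i-f_i(x))\Big|\le Ch^2 .
\end{equation}
For given $x$ and $A$, the thresholds satisfying \eqref{eq:thin} have measure $O(h^{|A|+1})$.

It remains to count the samples. By (G2), the pairs $(y,\lambda)$ with $\lambda$ bounded, $\sum\lambda_i=1$ and $|\sum\lambda_i\nabla f_i(y)|\le C'h$ form a set of measure $O(h^d)$. For $C'$ large, the samples with $\mu_A(x)\le Ch$ account for disjoint parts of this set, each of measure at least $ch^{d+|A|-1}$. So there are $O(h^{1-|A|})$ of them. Multiplying the two estimates and summing over $A$ gives $O(h^2)$.
\end{proof}

\subsection{Comparison with cubical complexes}

The same method locates the errors of the T-construction. For a large constant $C$, let $Z_i(t)$ be the number of samples at which $|f_i-t_i|$ and $|\nabla f_i|$ are both at most $Ch$. Let $Z_{ij}(t)$ be the number of samples at which $|f_i-t_i|$ and $|f_j-t_j|$ are both at most $Ch$.

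\begin{proposition}\label{prop:compare}
There is a constant $M$ such that, with $t'=t-(Mh,\dots,Mh)$,
\[
|E_N(t)-H_N(t')|\le C\sum_iZ_i(t)+C\sum_{i<j}Z_{ij}(t).
\]
\end{proposition}

\begin{proof}
The set $X_t$ is a subcomplex of $\mathcal T_{2N}$, and $\{u_N\le-Mh\}\subseteq X_t\subseteq\{u_N\le Mh\}$ for large $M$. Apply Proposition \ref{prop:morse} to $u_N$ on $X_t$ between the levels $\pm Mh$, with the triangulation used above. Near a vertex $v$ in this range, only the channels with $|f_i(v)-t_i|\le3Mh$ matter. If there is just one, and $|\nabla f_i(v)|>Ch$, then Remark \ref{rem:mono} provides an axis direction showing that $v$ is not critical.
\end{proof}

\begin{remark}
Under (G2) we have $\|Z_i\|_1=O(h)$. For $n=1$ the profile of the scene is a step function with finitely many jumps, so $\|E_N-ECP(f)\|_1=O(1/N)$. Thus Euler Characteristic Curves do converge.
\end{remark}

\section{The error of the T-construction}

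We now determine the size of $E_N-ECP(f)$ in the two dimensions that occur most often in practice. Both proofs cut the torus into boxes on which most cells cancel.

An \emph{open box} $B$ is a product of open intervals and points, with all the points and endpoints in $h(\Z+\frac12)$. The \emph{directions} of $B$ are those of its intervals. Given a sign $\eps_j$ for each direction, $B^\eps$ is obtained by closing the $j$-th interval at its end in the direction $\eps_je_j$. For a union $S$ of open cells, put $\chi_t(S)=\sum_{\sigma\subseteq S}(-1)^{\dim\sigma}\one[F(\sigma)\le t]$. For a function $g$ of cells, put $\Delta_jg(\tau)=g(\tau+h\eps_je_j)-g(\tau)$.

\begin{proposition}\label{prop:cancel}
Let $n=2$, and suppose that no $\partial_jf_i$ vanishes on the closed $h$-neighborhood of $B$.
\begin{itemize}
\item[(i)] If $\partial_jf_1\,\partial_jf_2>0$ for some direction $j$ of $B$, then $\chi_t(B^\eps)=0$ for a suitable $\eps$.
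\item[(ii)] Otherwise, split the directions of $B$ into any two sets $D_1,D_2$, and choose $\eps$ so that $\eps_j\partial_jf_i<0$ for $j\in D_i$. Then, with $\tau$ ranging over the top dimensional cells of $B$,
\[
\chi_t(B^\eps)=\sum_\tau\ \prod_{i=1}^2\Big(\Big(\prod_{j\in D_i}\Delta_j\Big)\one[F_i\le t_i]\Big)(\tau).
\]
\end{itemize}
\end{proposition}

\begin{proof}
The cells of $B^\eps$ are indexed by a top cell $\tau$ and a set $J$ of directions: we take the face of $\tau$ lying on the sides $\eps_je_j$, $j\in J$. Its dimension is $\dim B-|J|$. By monotonicity its $i$-th value is $F_i(\tau+h\sum\eps_je_j)$, where the sum is over those $j\in J$ with $\eps_j\partial_jf_i<0$. In case (i) choose $\eps_j$ so that both channels increase along $\eps_je_j$. Then the terms $J$ and $J\cup\{j\}$ cancel for $j\notin J$. In case (ii) the sum over $J$ factors as stated.
\end{proof}

\subsection{Two dimensional images}

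For $d=2$ define
\[
m_{ij}(x)=\min\big(|\partial_1f_i\,\partial_2f_j|,\ |\partial_2f_i\,\partial_1f_j|\big)
\]
if $\nabla f_i(x)$ and $\nabla f_j(x)$ lie in opposite open quadrants, and $m_{ij}(x)=0$ otherwise.

\begin{proposition}\label{prop:2d}
Let $d=2$ and let $f$ satisfy \textup{(G2)} and \textup{(G3)}. Then
\[
\lim_{N\to\infty}\|E_N-ECP(f)\|_1=\lim_{N\to\infty}\int_{[0,1]^n}\big(E_N-ECP(f)\big)=\sum_{i<j}\int_{\T^2}m_{ij}\prod_{l\ne i,j}(1-f_l)\,dx .
\]
For $n=2$, the error $E_N-ECP(f)$ converges weakly to the image under $f$ of the measure $m_{12}\,dx$.
\end{proposition}

\begin{proof}
For an ordered pair $i\ne j$, let $O_{ij}$ be the set where $m_{ij}>0$ and $|\partial_1f_i\,\partial_2f_j|<|\partial_2f_i\,\partial_1f_j|$. By (G3) its boundary is null, and $O_{ij}\sqcup O_{ji}$ equals $\{m_{ij}>0\}$ up to a null set. For a sample $x\in O_{ij}$, choose signs with $\eps_1\partial_1f_i(x)<0$ and $\eps_2\partial_2f_j(x)<0$. Let $\beta^{ij}_x(t)$ be the indicator of the conditions
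\[
f_i(x+h\eps_1e_1)\le t_i<f_i(x),\qquad f_j(x+h\eps_2e_2)\le t_j<f_j(x),\qquad f_l(x)\le t_l\quad(l\ne i,j).
\]
Its integral is $h^2m_{ij}(x)\prod_{l\neq i,j}(1-f_l(x))+O(h^3)$. Let $B_N\ge0$ be the sum of all these indicators. All the claims follow by Riemann sums once we show that $E_N-ECP(f)-B_N\to0$ in $L_1$.

We first prove that this function vanishes for large $N$ at almost every fixed $t$. For almost every $t$ the curves $\{f_i=t_i\}$ are smooth and cross transversally, two at a time. By (G3) we may also assume that the four partial derivatives involved are nonzero at each crossing. Cut the torus into closed rectangles by horizontal and vertical circles that are transversal to the curves and miss the crossings, with no vertex on a curve. Take the rectangles so small that each is of one of the following kinds:
\begin{itemize}
\item it meets no curve;
\item it meets one curve, and one partial derivative of that channel has no zero on it;
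\item it meets two curves, and neither the four partial derivatives nor the Jacobian of these two channels has a zero on it.
\end{itemize}
For large $N$ these properties survive when each circle is moved to the nearest voxel boundary.

Put $\kappa(S)=\chi(X_t\cap S)-\chi(Y_t\cap S)$. For large $N$ this vanishes on the vertices of the rectangles. It also vanishes on their sides, by transversality and Remark \ref{rem:mono}. Hence $E_N(t)-ECP(f,t)=\sum_R\kappa(R)$. A channel whose curve misses $R$ either imposes no condition on $R$, or excludes $R$ from both $X_t$ and $Y_t$. In the latter case $\kappa(R)$ and all the $\beta_x^{ij}(t)$, $x\in R$, vanish. So we may ignore such channels. For large $N$, a term $\beta_x^{ij}(t)$ with $x\in R$ can be nonzero only if $R$ meets the curves $i$ and $j$, and then $R\subset O_{ij}$.

\underline{Case 1:} the channels whose curves meet $R$ decrease in a common axis direction. Moving in that direction retracts $X_t\cap R$ and $Y_t\cap R$ onto their intersections with one side. Thus $\kappa(R)=0$, and $R$ contributes nothing to $B_N(t)$.

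\underline{Case 2:} $R$ meets two curves, and the gradients lie in opposite quadrants. Since the Jacobian has no zero, we can name the channels so that $R\subset O_{ij}$. After reflections, $\eps=(+,+)$. Then $\partial_1f_i,\partial_2f_j<0$ and $\partial_2f_i,\partial_1f_j>0$, and the definition of $O_{ij}$ reads
\[
\frac{|\partial_1f_i|}{\partial_2f_i}<\frac{\partial_1f_j}{|\partial_2f_j|}.
\]
The rectangle is close to a crossing. If the rectangles were taken small enough, a constant $q>0$ lies strictly between the two ratios throughout $R$. Both channels then decrease in the direction $-(1,q)$. So $Y_t\cap R$ retracts onto its intersection with the union $S$ of the left and bottom sides. Since $\kappa(S)=0$, Proposition \ref{prop:cancel}(ii) gives
\[
\kappa(R)=\chi(X_t\cap R)-\chi(X_t\cap S)=\chi_t(R\setminus S)=\sum_{x\in R}\beta_x^{ij}(t).
\]

Together the two cases give $E_N(t)-ECP(f,t)=B_N(t)$ for large $N$.

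To pass to $L_1$, note that $B_N\le C\sum Z_{ij}$. By Proposition \ref{prop:compare},
\[
|E_N-ECP(f)-B_N|\le|H_N(t')-ECP(f,t)|+C\sum Z_i+C\sum Z_{ij}.
\]
The first two terms tend to zero in $L_1$, by Proposition \ref{prop:hull}, continuity of translations and $\|Z_i\|_1=O(h)$. By (G3), the image of Lebesgue measure under $(f_i,f_j)$ has an integrable density $p_{ij}$. Each sample is the center of a voxel of area $h^2$, so $Z_{ij}(t)$ is at most a constant times the average of $p_{ij}$ over a square of side $Ch$ centered at $(t_i,t_j)$. These averages converge in $L_1$. The left hand side is therefore uniformly integrable, and Vitali's convergence theorem completes the proof.
\end{proof}

\subsection{Three dimensional images}

For $d=3$ two level surfaces meet along a curve, which passes through about $N$ voxels. The next result shows that the errors made in these voxels cancel down to the square root of their number.

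\begin{proposition}\label{prop:3d}
Let $d=3$, $n\ge2$, and let $f$ be any scene. Let the rows of $L$ be independent random vectors with smooth compactly supported densities, such that $f^L$ is always a scene. Let $E_N$ be the profile of the T-construction of $f^L$. Then for all large $N$
\[
c\sqrt N\le\Ex\|E_N\|_1\le C\sqrt N ,
\]
and almost surely $\ 0<\liminf_{N\to\infty}N^{-1/2}\|E_N-ECP(f^L)\|_1<\infty$.
\end{proposition}

\begin{proof}
Almost surely $f^L$ is generic, so its profile is integrable and Proposition \ref{prop:lower}(b) applies. By Fatou's lemma, only the upper bound on the expectation remains to be proved. Take $t$ uniform in $[0,1]^n$ and independent of $L$, so that $\Ex\|E_N\|_1=\Ex|E_N(t)|$.

For $4\le2^l\le N$, cut each axis at the points $h(\lfloor jN/2^l\rfloor+\frac12)$. This gives nested partitions of the torus. Level $l$ has $r^{-3}$ boxes of side $O(r)$, where $r=2^{-l}$. Let $Q^+$ be the closed $h$-neighborhood of a box $Q$. Call channel $i$ \emph{active} on $Q$ if $t_i\in f^L_i(Q^+)$, and \emph{steady} on $Q$ if none of its partial derivatives vanishes on $Q^+$. An inactive channel either imposes no condition on $Q$ or excludes all of it.

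Start from level $2$ and stop at the last level. \emph{Split} a box into its eight children if at least three channels are active on it, or if two are active and one of these is not steady. Given $L$, the channels are active independently, each with probability $O(r)$. A channel fails to be steady with probability $O(r)$, because $\nabla f^L_i(x)$ has a density bounded uniformly in $x$. So a given box is split with probability $O(r^3)$.

Call the boxes that are reached and not split \emph{leaves}. Their half open versions partition the torus. Hence $|E_N(t)|$ is at most the sum over the leaves of
\[
G(Q)=\sum_B|\chi_t(B)|,
\]
where $B$ runs over the $27$ open faces of $Q$. We claim that each box of level $l$ satisfies
\begin{equation}\label{eq:leaf}
\Ex\big(\one[Q\text{ is a leaf}]\,G(Q)\big)\le C\big(r^3+\sqrt N\,r^{7/2}\big).
\end{equation}
Summing over boxes and levels then gives $O(\log N+\sqrt N)$, as required.

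To prove \eqref{eq:leaf} we use that the parent of a leaf was split. At level $2$ there is no parent, but then $r=1/4$ and the conditions on the parent can be dropped. At the last level $G(Q)$ is bounded and \eqref{eq:leaf} is immediate. For the other leaves there are two cases.

\underline{Case 1:} at most one channel is active on $Q$. If none is active, or some channel excludes $Q$, then $G(Q)\le27$. Otherwise let $i$ be the active channel and let $B$ be an open face. Assign each cell of $B$ to the adjacent top cell $\tau$ of $B$ with the smallest value of $F_i$, breaking ties by a fixed order.

Suppose that for some direction $j$ of $B$, the cell $\tau$ lies in neither of the two end layers of $B$, and $|\partial_jf_i^L|>Ch$ at its center. No cell assigned to $\tau$ lies on the descending side of $\tau$ in direction $j$. The assigned cells that extend in direction $j$ are paired with their faces on the ascending side, which have the same value. So the cells assigned to $\tau$ cancel.

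For each remaining $\tau$ there is a set $J$ of directions such that $|\partial_jf^L_i|\le Ch$ at its center for $j\in J$, and $\tau$ lies in an end layer in all other directions. The expected number of such cells is $O((Nr)^{|J|}h^{|J|})=O(r^{|J|})$, and for $J=\emptyset$ there are at most $8$. Thus $G(Q)\le C(1+Z)$, where $Z$ depends only on $L$ and $\Ex Z=O(r)$. The parent is split with probability $O(r^3)$, and with conditional probability $O(r^2)$ given $L$. So this case contributes $O(r^3)$.

\underline{Case 2:} two channels, say $1$ and $2$, are active and steady on $Q$. As the parent was split, either a third channel is active on it or one of these two is not steady on it. By symmetry it is enough to treat the event
\[
\Omega=\{\text{on the parent, a third channel is active or channel $2$ is not steady}\}.
\]
This event has probability $O(r)$, and is determined by $L_2,\dots,L_n$ and $t_3,\dots,t_n$. Let $G'$ be $G(Q)$ computed with channels $1$ and $2$ only, and set to zero unless both are active and steady on $Q$. It suffices to show that for every fixed $L_2$
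\begin{equation}\label{eq:cond}
\Ex_{L_1,t_1,t_2}\,G'\le C\big(r^2+\sqrt N\,r^{5/2}\big).
\end{equation}

Each $B^\eps$ is the union of $B$ and of open faces of lower dimension. By induction on the dimension, $G(Q)\le C\sum_B|\chi_t(B^{\eps(B)})|$ for any choice of the signs $\eps(B)$. We choose them by Proposition \ref{prop:cancel}, and only the faces in case (ii) contribute.

If $\dim B\le1$, at most one term of the formula is nonzero, by monotonicity. Since both channels must be active, the expectation is $O(r^2)$. If $\dim B=2$, give one direction to each channel. There are $O(N^2r^2)$ terms, each supported on a set of pairs $(t_1,t_2)$ of area $O(h^2)$. The expectation is again $O(r^2)$.

If $\dim B=3$, take $D_1=\{1,2\}$ and $D_2=\{3\}$. The signs $\eps$ are determined by $L_2$, and
\[
\chi_t(B^\eps)=\sum_{x\in S}a_x(t_1),\qquad a_x(t_1)=\Delta_1\Delta_2\one[f^L_1\le t_1](x),
\]
where $S$ is the set of samples in $Q$ with $\Delta_3\one[f_2^L\le t_2](x)=1$. The set $S$ does not depend on $L_1$ or $t_1$. It has at most one point on each line parallel to $e_3$, so $|S|=O(N^2r^2)$. We keep $\eps$ fixed, define $a_x$ by this formula for every $L_1$, and estimate the second moment of the sum.

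If two finite families of weights $\alpha_p$ and $\beta_q$ each have sum zero, then
\[
\int_\R\Big(\sum_p\alpha_p\one[y_p\le t]\Big)\Big(\sum_q\beta_q\one[y'_q\le t]\Big)dt=-\frac12\sum_{p,q}\alpha_p\beta_q|y_p-y'_q| .
\]
Consequently
\[
\Ex_{L_1}\int a_xa_y\,dt_1=-\tfrac12\,\Delta_1^x\Delta_2^x\Delta_1^y\Delta_2^yK(x,y),\qquad
K(x,y)=\Phi\big(f_1(x)-f_1(y),\,\gamma(x)-\gamma(y)\big),
\]
where $\Phi(\alpha,v)=\Ex|\alpha+L_1\cdot v|$. The function $\Phi$ is homogeneous of degree one and smooth away from the origin. Indeed, where $v\ne0$ we can take $\alpha+L_1\cdot v$ as one of the variables of integration, and near a point $(\alpha,0)$ with $\alpha\neq0$ it is linear. The argument of $\Phi$ has length comparable to $|x-y|$, because $\gamma$ is an embedding. So the fourth derivatives of $K$ are $O(|x-y|^{-3})$. For $|x-y|\le10h$ we use instead that $a_x$ is bounded and supported on an interval of length $O(h)$. In all cases
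\[
\Big|\Ex_{L_1}\int a_xa_y\,dt_1\Big|\le Ch\,\big(1+|x-y|/h\big)^{-3}.
\]
The set $S$ projects injectively to a planar grid, and $\sum_{p\in\Z^2}(1+|p|)^{-3}<\infty$. Therefore
\[
\Ex_{L_1}\int\Big(\sum_{x\in S}a_x\Big)^2dt_1\le Ch|S|\le CNr^2 .
\]
Channel $1$ is active only for $t_1$ in an interval of length $O(r)$. By the Cauchy--Schwarz inequality, the expectation over $L_1$ and $t_1$ is $O(\sqrt N\,r^{3/2})$. Integration over the values of $t_2$ for which channel $2$ is active gives another factor $O(r)$. This proves \eqref{eq:cond}, and hence \eqref{eq:leaf}.
\end{proof}

\section{An example}

Proposition \ref{prop:2d} can be checked by hand on the scene
\[
f_1=\tfrac12+\rho(\cos2\pi x_1+\cos2\pi x_2),\qquad f_2=\tfrac12+\rho(\sin2\pi x_1+\sin2\pi x_2),\qquad0<\rho<\tfrac14,
\]
which satisfies (G2) and (G3). The predicted error is
\[
\int m_{12}=4\rho^2\int_0^{\pi/2}\!\!\int_0^{\pi/2}\min(\sin\alpha\cos\beta,\ \sin\beta\cos\alpha)\,d\alpha\,d\beta=(8-2\pi)\rho^2 .
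\]

The image of $f$ is a disk $D$ of radius $2\rho$ with center $o$. The fibers are single points over $\partial D$, a circle over $o$, and pairs of points elsewhere. Thus, with $Q_t=t-\R^2_+$,
\[
ECP(f,t)=2\chi(D\cap Q_t)-\chi(\partial D\cap Q_t)-2\cdot\one[o\le t].
\]
The three terms have integrals $\frac12+4\rho+2\pi\rho^2$, $4\rho$ and $\frac12$, so $\int ECP(f)=2\pi\rho^2$.

On the digital side, $\int E_N=\sum_\sigma(-1)^{\dim\sigma}(1-F_1(\sigma))(1-F_2(\sigma))$. Each $F_i$ is a sum of two terms, one for each axis. Terms depending on a single axis cancel, since the circle has Euler characteristic zero. What remains is $2S_1S_2$, where $S_i$ is the alternating sum of the values of channel $i$ over the cells of one circle. This is minus half the total variation of the samples, and tends to $-2\rho$. Hence $\int E_N\to8\rho^2$, in agreement with the prediction. In the limit, the integral of the digital profile is too large by the factor $4/\pi$.

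\section{Conclusions}

Refining the grid recovers the Euler Characteristic Curve of a generic smooth scene, but not its Profile. In two dimensions the T-construction keeps a positive bias, which comes from the regions where two channels have gradients in opposite quadrants. In three dimensions the error grows like $\sqrt N$. Two images of the same noiseless scene, offset by a fraction of a voxel, then become arbitrarily far apart in the $L_1$ distance. No rule based on comparisons in a fixed window converges, while convex hull contributions converge at a quadratic rate and can still be listed in linear time. For $d\ge4$ we have proved only the lower bound $N^{d/2-1}$, and we do not know whether it is the exact order.

\appendix
\section{Sublevel sets of piecewise linear functions}

For completeness we prove the form of Banchoff's critical point formula \cite{banchoff} used above. Let $X$ be a subcomplex of a triangulation of $\T^d$ by straight simplices, and let $g:\T^d\to\R$ be affine on each simplex. A vertex $v\in X$ is \emph{critical} unless there are a vector $\nu$ and a number $c>0$ such that
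\[
y+\tau\nu\in X,\qquad g(y+\tau\nu)\le g(y)-c\tau
\]
for all $(y,\tau)\in X\times[0,\infty)$ close enough to $(v,0)$.

\begin{proposition}\label{prop:morse}
Let $\alpha<\beta$. Then $|\chi(X\cap\{g\le\beta\})-\chi(X\cap\{g\le\alpha\})|$ is at most the sum, over the critical vertices $v\in X$ with $\alpha<g(v)\le\beta$, of the number of simplices containing $v$.
\end{proposition}

\begin{proof}
Each sublevel set deformation retracts onto the subcomplex of $X$ spanned by the vertices it contains. Perturb $g$ to a function $\tilde g$, affine on simplices, with distinct values on the vertices. A small perturbation preserves the strict inequalities between vertex values. It also preserves the displayed condition, with $c/2$ in place of $c$.

Add the vertices with $\alpha<g(v)\le\beta$ in the order given by $\tilde g$. Adding $v$ changes the Euler characteristic by $1-\chi(\mathrm{Lk}^-v)$, where $\mathrm{Lk}^-v$ is the part of the link of $v$ in $X$ spanned by lower vertices. This change is a signed count of simplices containing $v$. It remains to show that it is zero when $v$ is not critical.

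Place $v$ at the origin. Let $\mathcal C$ be the tangent cone of $X$ at $v$, and extend $\tilde g-\tilde g(v)$ to a positively homogeneous function $g_0$ on $\mathcal C$. The set $\mathcal C\cap\{g_0<0\}$ is homotopy equivalent to $\mathrm{Lk}^-v$. By homogeneity the displayed condition holds on $\mathcal C$ for all $\tau\ge0$. So this set contains $\nu$, and with each point $y$ it contains $(1-\tau)y+\tau\nu$ for $0\le\tau\le1$. It is therefore contractible, and $\chi(\mathrm{Lk}^-v)=1$.
\end{proof}

\end{document}
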